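# Mean-Field LQ Stackelberg Games with Random Coefficients: The Sharp Moment Exponent and the Cost of Sampling a Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider open-loop mean-field linear-quadratic Stackelberg games with $L$ levels, bounded random matrix coefficients, controlled diffusion and the standard positivity conditions on the costs. Each player is assigned an explicit gain $\gamma_i>0$. We determine the exact worst-case moment exponent $p_*=2/(1-\theta_*)$ for games with given gains. With bounded data, the equilibrium has all moments of order below $p_*$, and in some such game the terminal state has a Pareto tail of index $p_*$. For one follower and one leader,

$$\theta_*=\frac{\tau}{\sqrt{1+\tau^2}},\qquad \gamma_1^2\tau^2+(1+\gamma_1^2)\gamma_2\tau=1,\qquad \tau>0 .$$

For $L$ levels with a fixed common gain, $\theta_*=\exp(-\Theta(2^L))$, where the state dimension may grow exponentially with $L$. The number $\theta_*$ is also the worst-case minimax exponent for estimating the top leader's value from $M$ independent sample paths, when the game lies in a known finite family of fixed size. Already for two players with unit gains, no solver based on independent paths can guarantee an error of smaller order than $M^{-\sin(\pi/8)}$.

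## 1. Introduction

In a Stackelberg game the players commit to their controls in a fixed order, and each one anticipates the optimal reactions of those who move later. Linear-quadratic (LQ) models are the basic test case for such hierarchies. Random coefficients let them describe a changing environment, but they also remove the reduction to ordinary differential equations. Equilibria are then computed by simulation.

Yong [21] formulated the stochastic LQ leader–follower game and showed that the leader controls a forward-backward stochastic differential equation (FBSDE). Games with more levels were studied by Pan and Yong [13]. For a single controller with random coefficients, the Riccati theory is due to Tang [15] and, in the indefinite case, to Sun, Xiong and Yong [14]. Xiong and Xu [18] added mean-field terms by an extended Lagrange multiplier method. Yang, Xiong and Wang [19] carried that method to the Stackelberg game and proposed a deep FBSDE Picard solver trained on simulated paths. They left its error analysis open.

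The theory in [19] is an $L^2$ theory, as are the a posteriori estimates for related solvers [3, 6, 7]. A solver, however, averages *quadratic* functionals of the solution over finitely many paths. Square integrability gives no rate for such averages, and a finite variance requires four moments. It is therefore necessary to know how many moments a Stackelberg equilibrium has, and how this number depends on the hierarchy.

For general FBSDEs, Yong [22] asked whether an $L^2$-solution is an $L^p$-solution for some $p>2$. Meng and Yang [11] gave a positive answer when the diffusion depends sufficiently weakly on the martingale integrand. See also [8] for diagonal generators and [9] for matrix reverse Hölder inequalities. These works do not identify a critical exponent for a hierarchical game.

Our model for a sharp answer comes from elliptic equations with measurable coefficients. There Meyers [12] proved higher integrability, and the optimal exponent in the plane follows from Astala's theorem [1, 10]. We use Burkholder's sharp martingale inequality [4, 17]. Our extremal martingale adapts Burkholder's examples and Faraco's staircase laminates [5]. Estimating an FBSDE through a quadratic form is the idea of Yong's method of bridges [20]. The new step is an exact reduction of the game to a finite-dimensional matrix problem, which we then analyze level by level.

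Under the assumptions of Section 2, we prove the following.

- **The exact exponent.** For every $L$, a matrix problem determines the worst-case moment exponent among games with given gains (Theorems 3.3 and 3.4). No smallness of the horizon or of the mean-field terms is assumed.
- **The effect of hierarchy.** For two levels we solve the matrix problem in closed form (Theorem 3.5). With unit gains the exponent is about $6.83$ for one controller and about $3.24$ for a leader and a follower. For equal gains, $p_*-2$ decays doubly exponentially in the number of levels (Theorem 3.7).
- **The cost of sampling.** The same exponent gives matching upper and lower rate exponents for estimating the top leader's value from independent paths, over finite families of games (Theorem 4.2).

Section 2 gives the model and its optimality system. Section 3 determines the exponent, Section 4 treats sampling, and Section 5 concludes. The proofs are in the appendices.

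## 2. Model and Preliminaries

### 2.1. Model

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F$. Player $i\in\{1,\dots,L\}$ chooses $u_i\in L^2_{\mathbb F}(0,T;\mathbb R^{m_i})$. The state solves

$$
\begin{aligned}
dX={}&\Big[AX+\bar A\,\mathbb EX+\sum_iB_iu_i+b\Big]dt\\
&+\Big[CX+\bar C\,\mathbb EX+\sum_iD_iu_i+\sigma\Big]dW,\qquad X(0)=x\in\mathbb R^n .
\end{aligned}\tag{2.1}
$$

Player $i$ minimizes $J_i=\mathbb E\,\ell_i$, where the *realized cost* is

$$
\begin{aligned}
\ell_i={}&\int_0^T\big[\langle Q_iX,X\rangle+\langle\bar Q_i\mathbb EX,\mathbb EX\rangle+\langle R_iu_i,u_i\rangle+\langle\bar R_i\mathbb Eu_i,\mathbb Eu_i\rangle\big]dt\\
&+\langle G_iX(T),X(T)\rangle .
\end{aligned}\tag{2.2}
$$

**Problem (MFSLQ-$k$).** Given $u_{k+1},\dots,u_L$, minimize $J_k$ over $u_k$, when players $k-1,\dots,1$ respond by solving their own problems.

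Solving these problems for $k=1,\dots,L$ defines the open-loop Stackelberg equilibrium. We write $V$ for the equilibrium value of $J_L$. For $L=2$ this is the matrix-coefficient game of [19].

**(H1)** The processes $A,\bar A,C,\bar C,B_i,D_i$ are bounded and progressively measurable, and $b,\sigma\in L^2_{\mathbb F}(0,T;\mathbb R^n)$.

**(H2)** The weights $Q_i,\bar Q_i,R_i,\bar R_i$ are progressively measurable, and $G_i$ is $\mathcal F_T$-measurable. All are bounded, symmetric and nonnegative, and $R_i\ge\delta I$ for some $\delta>0$.

**(H3)** The constants $\lambda\ge0$ and $s_i,g_i>0$ satisfy, almost everywhere and for all vectors $y,v$,

$$
\begin{gathered}
2\langle y,Ay+B_iv\rangle+|Cy+D_iv|^2\le\lambda|y|^2+s_i\langle R_iv,v\rangle,\\
e^{\lambda T}\big(\|G_i\|_\infty+T\|Q_i\|_\infty\big)\le g_i .
\end{gathered}\tag{2.3}
$$

Matrix norms are operator norms. Under (H1) and (H2) such constants always exist, so (H3) only names them. We call $\gamma_i=\sqrt{s_ig_i}$ the *gain* of player $i$. The mean-field coefficients do not enter the gains.

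Multiplying $J_i$ by $\sqrt{s_i/g_i}$ does not change the equilibrium. **We therefore assume $s_i=g_i=\gamma_i$ throughout.**

### 2.2. Preliminaries

Write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. For a process $\phi$, put

$$\|\phi\|_{*,p}=\Big\|\sup_{t\le T}|\phi(t)|\Big\|_p,\qquad \|\phi\|_{2,p}=\Big\|\Big(\int_0^T|\phi|^2dt\Big)^{1/2}\Big\|_p .$$

The letter $K$ denotes a constant that may change from line to line. It depends only on $p,T,L$, the dimensions, and the bounds and constants in (H1)–(H3).

Let $H$ be a real Hilbert space. Operators on $H$ act componentwise on powers of $H$, and $\iota f=(f,0,\dots,0)$. For bounded self-adjoint operators $G_1,\dots,G_L$ on $H$, define self-adjoint operators on $H^{2^{k-1}}$ by

$$
\mathbf G_1=G_1,\qquad \mathbf G_{k+1}=\begin{pmatrix}\iota G_{k+1}\iota^*&\mathbf G_k\\ \mathbf G_k&0\end{pmatrix}.\tag{2.4}
$$

Put $N=2^{L-1}$ and $\mathbf G=\mathbf G_L$. Then $\mathbf G=\sum_i\mathsf P_i\otimes G_i$ for fixed symmetric $N\times N$ matrices $\mathsf P_i$ with entries $0$ and $1$. We define $\mathbf S,\mathbf Q,\bar{\mathbf Q}$ from families $(S_i),(Q_i),(\bar Q_i)$ in the same way.

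**Lemma 2.1.** *Let $0\le S\le sI$ and $0\le G\le gI$ on $H$, with $s,g>0$, and put $\kappa=\sqrt{1+sg}$. Then $I+SG$ is invertible and $\|(I+SG)^{-1}\|\le\kappa$. If $s=g$, the operator*

$$\Pi=\begin{pmatrix}I\\ G\end{pmatrix}(I+SG)^{-1}\begin{pmatrix}I&S\end{pmatrix}$$

*also has norm at most $\kappa$.*

For nonnegative families $(G_i),(S_i)$ and an invertible self-adjoint operator $U$ on $H$, set

$$
\mathbf T_k(U)=U+\mathbf S_kU\mathbf G_k,\qquad F_k(U)=\iota^*\mathbf T_k(U)^{-1}\iota .
$$

We use the conventions $\mathbf T_0(U)=U$ and $F_0(U)=U^{-1}$.

**Lemma 2.2.** *Suppose that $\mathbf T_k(U)$ and $\mathbf T_k(U^{-1})$ are invertible. Put $F_\pm=F_k(U^{\pm1})$ and*

$$\Delta=I+F_+S_{k+1}F_-^*G_{k+1}.\tag{2.5}$$

*Then $\mathbf T_{k+1}(U)$ is invertible if and only if $\Delta$ is, and in that case $F_{k+1}(U)=\Delta^{-1}F_+$. Every nonzero $\mathbf x\in\ker\mathbf T_{k+1}(U)$ satisfies $G_{k+1}\iota^*\mathbf x\neq0$.*

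*In particular, every $\mathbf T_k(I)$ is invertible, with a bound depending only on $k$ and the norms of the $G_i,S_i$.*

Put $\mathcal R_iv=R_iv+\mathbb E[\bar R_i]\,\mathbb Ev$. The optimality system has unknowns $\mathbf X,\mathbf Y,\mathbf Z$ in $(\mathbb R^n)^N$ and $\mathbf v_i$ in $(\mathbb R^{m_i})^N$:

$$
\left\{\begin{aligned}
d\mathbf X={}&\Big[A\mathbf X+\bar A\,\mathbb E\mathbf X+\sum_iB_i\mathsf P_i\mathbf v_i+\iota b\Big]dt\\
&+\Big[C\mathbf X+\bar C\,\mathbb E\mathbf X+\sum_iD_i\mathsf P_i\mathbf v_i+\iota\sigma\Big]dW,\\
d\mathbf Y={}&-\big[A^\top\mathbf Y+C^\top\mathbf Z+\mathbb E(\bar A^\top\mathbf Y+\bar C^\top\mathbf Z)\\
&\qquad+\mathbf Q\mathbf X+\mathbb E[\bar{\mathbf Q}]\,\mathbb E\mathbf X\big]dt+\mathbf Z\,dW,\\
0={}&\mathcal R_i\mathbf v_i+B_i^\top\mathbf Y+D_i^\top\mathbf Z,\\
\mathbf X(0)={}&\iota x,\qquad \mathbf Y(T)=\mathbf G\mathbf X(T).
\end{aligned}\right.\tag{2.6}
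$$

**Proposition 2.3.** *Under (H1) and (H2), system (2.6) has a unique square-integrable solution. For $p=2$ it satisfies*

$$
\|\mathbf X\|_{*,p}+\|\mathbf Y\|_{*,p}+\|\mathbf Z\|_{2,p}+\sum_i\|\mathbf v_i\|_{2,p}\le K\big(|x|+\|b\|_{2,p}+\|\sigma\|_{2,p}\big).\tag{2.7}
$$

*The game has a unique equilibrium, given by $X=\iota^*\mathbf X$ and $u_i=\iota^*\mathsf P_i\mathbf v_i$. Moreover,*

$$V=\langle\mathbf Y(0),\iota x\rangle+\mathbb E\int_0^T\big[\langle\mathbf Y,\iota b\rangle+\langle\mathbf Z,\iota\sigma\rangle\big]dt.\tag{2.8}$$

We use the following form of Burkholder's inequality.

**Lemma 2.4** ([4, 17]). *Let $p\ge2$. If $\phi,\psi$ are progressively measurable processes with values in a Euclidean space, $|\psi|\le|\phi|$ and $\|\phi\|_{2,p}<\infty$, then*

$$\Big\|\int_0^T\psi\,dW\Big\|_p\le(p-1)\Big\|\int_0^T\phi\,dW\Big\|_p .$$

## 3. Theory of the Critical Exponent

### 3.1. The Exponent for Any Number of Levels

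Call the families $(G_i),(S_i)$ on $H$ *admissible* if $0\le G_i,S_i\le\gamma_iI$. Define two cones in $H^{2N}$:

$$
\begin{aligned}
\mathcal C_G(H)&=\{(\mathbf x,\mathbf G\mathbf x):\mathbf x\in H^N,\ (G_i)\text{ admissible}\},\\
\mathcal C_S(H)&=\{(-\mathbf S\mathbf y,\mathbf y):\mathbf y\in H^N,\ (S_i)\text{ admissible}\}.
\end{aligned}
$$

The pair $(\mathbf X,\mathbf Y)$ ends in the first cone. Up to lower-order terms, its martingale increments lie in the second. The next definition measures how much distortion is needed to make the cones meet.

**Definition 3.1.** A number $\theta\in[0,1)$ is *singular* if there are a finite-dimensional $H$, a symmetric orthogonal operator $O$ on $H$, and admissible families such that

$$\det\mathbf T_L(U)=0,\qquad U=\frac{I+\theta O}{\sqrt{1-\theta^2}} .$$

Equivalently, $U\zeta\in\mathcal C_S(H)$ for some nonzero $\zeta\in\mathcal C_G(H)$. Let $\theta_*=\theta_*(\gamma_1,\dots,\gamma_L)$ be the infimum of the singular numbers, and put

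$$p_*=\frac2{1-\theta_*}.$$

Replacing $O$ by $-O$ replaces $U$ by $U^{-1}$. For a nonnegative symmetric $2N\times2N$ matrix $\alpha$ and $\zeta\in H^{2N}$, write

$$|\zeta|_\alpha^2=\sum_{j,k}\alpha_{jk}\langle\zeta_j,\zeta_k\rangle=|\alpha^{1/2}\zeta|^2 .$$

**Lemma 3.2.** *(a) We have $0<\theta_*<1$. The singular numbers form the interval $[\theta_*,1)$, and dimension $\dim H\le4N$ suffices. Adding a top level cannot increase $\theta_*$.*

*(b) If $2<p<p_*$, there are nonnegative symmetric matrices $\alpha,\beta$ such that, for every real Hilbert space $H$,*

$$|\zeta|_\beta^2+|\zeta|^2\le|\zeta|_\alpha^2\qquad\text{on }\mathcal C_S(H),\tag{3.1}$$

$$(p-1)^2|\zeta|_\alpha^2+|\zeta|^2\le|\zeta|_\beta^2\qquad\text{on }\mathcal C_G(H).\tag{3.2}$$

These inequalities combine with Burkholder's constant to give the positive result.

**Theorem 3.3.** *Let (H1)–(H3) hold and let $2<p<p_*$. Then (2.7) holds whenever its right side is finite. In that case the equilibrium satisfies $\|X\|_{*,p}+\sum_i\|u_i\|_{2,p}<\infty$, and $\ell_i\in L^{p/2}$ for every $i$.*

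The exponent cannot be improved, and the endpoint fails.

**Theorem 3.4.** *For every $L$, $T>0$ and $\gamma_1,\dots,\gamma_L>0$, there is a game satisfying (H1)–(H3) with these gains and $n\le2^{L+1}$ whose equilibrium satisfies*

$$\mathbb P(|X(T)|>r)\sim c_1r^{-p_*},\qquad \mathbb P\big(\langle G_LX(T),X(T)\rangle>r\big)\sim c_2r^{-p_*/2}$$

*as $r\to\infty$, with $c_1,c_2>0$. In this game:*

- *$x,\sigma,A,\bar A,C,\bar C,B_i,Q_i$ vanish, and $b$ is bounded;*
- *$R_i,\bar R_i,\bar Q_i$ are identity matrices;*
- *each $D_i$ is deterministic, and each $D_i$ and $G_i$ takes at most four values.*

In particular, the example satisfies the additional conditions $\bar Q_i,\bar R_i\ge\delta I$ imposed in [19].

### 3.2. Solving the Leader–Follower Case

**Theorem 3.5.** *For one level, $\theta_*(\gamma_1)=(1+\gamma_1^2)^{-1/2}$. For two levels,*

$$\theta_*(\gamma_1,\gamma_2)=\frac{\tau_*}{\sqrt{1+\tau_*^2}},\qquad p_*=1+\Big(\tau_*+\sqrt{1+\tau_*^2}\Big)^2,$$

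*where $\tau_*$ is the positive root of*

$$\gamma_1^2\tau^2+(1+\gamma_1^2)\gamma_2\tau=1.\tag{3.3}$$

*For $L=2$, the game in Theorem 3.4 can be taken with $n=2$.*

For one level, $p_*=2\kappa/(\kappa-1)$ with $\kappa=\sqrt{1+\gamma_1^2}$, which has the form of Astala's exponent. Equation (3.3) shows what the hierarchy adds: the follower's reaction multiplies the leader's gain by $1+\gamma_1^2$. The exponent of the game is strictly smaller than that of either player alone. For a large common gain $\gamma$, the excess $p_*-2$ falls from about $2\gamma^{-1}$ to about $2\gamma^{-3}$.

Since $p=4$ corresponds to $\tau=1/\sqrt3$, the last three theorems give the following criterion.

**Corollary 3.6.** *The realized equilibrium costs have finite variance in every two-level game satisfying (H1)–(H3), with gains $\gamma_1,\gamma_2$ and bounded $b,\sigma$, if and only if*

$$(1+\gamma_1^2)(1+\sqrt3\,\gamma_2)<4 .$$

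For $\gamma_1=\gamma_2=1$ we get $\tau_*=\sqrt2-1$, $\theta_*=\sin(\pi/8)$ and $p_*\approx3.24$. The leader's realized cost can then have infinite variance.

### 3.3. Deep Hierarchies

**Theorem 3.7.** *Let $\gamma_1=\dots=\gamma_L=\gamma>0$. There is $c_\gamma>0$ such that, for every $L\ge1$,*

$$\big(2\max\{1,\gamma\}\big)^{-5\cdot2^L}\le\theta_*\le\exp(-c_\gamma2^L).$$

The upper bound uses a space of dimension $2^L$. We do not claim this decay in a fixed state dimension.

## 4. Consequences for Sampling-Based Solvers

A *bounded class* is a set of games satisfying (H1)–(H3) with common $T$, $L$, dimensions, $x$, $\delta$, $\lambda$ and gains, and with a common bound on all data, including $b$ and $\sigma$. The *disagreement* $d$ of two games is the probability that their data differ along the Brownian path. Processes are compared almost everywhere in time.

**Proposition 4.1.** *In a bounded class, for every $0<\theta<\theta_*$ there is $K_\theta$ such that any two games satisfy $|V-V'|\le K_\theta d^{\,\theta}$.*

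An *$M$-path solver* is told a family $\mathfrak F$ containing the true game. It receives $M$ independent Brownian paths, together with the data of the true game along these paths, and returns an estimate $\hat V$. It may randomize and use unlimited computation. A deep solver that sees the coefficients only on independent simulated paths is of this type, with $M$ the total number of paths it draws.

**Theorem 4.2.** *(a) Let $\mathfrak F$ be a finite family in a bounded class. There is an $M$-path solver such that, for every $0<\theta<\theta_*$,*

$$\max_{\mathfrak F}\mathbb E|\hat V-V|\le K_\theta\Big(\frac{1+\log|\mathfrak F|}{M}\Big)^{\theta}.$$

*(b) For all positive gains there are a bounded class with these gains and $c_0>0$ with the following property. For every $M$, the class contains a family $\mathfrak F$ of two games for which every $M$-path solver satisfies*

$$\max_{\mathfrak F}\mathbb E|\hat V-V|\ge c_0M^{-\theta_*}.$$

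In the class of part (b), over families of a fixed size at least two, the worst-case number of paths needed for accuracy $\varepsilon$ is therefore $\varepsilon^{-1/\theta_*+o(1)}$. For equal gains, the exponent $1/\theta_*$ is doubly exponential in the depth.

**Remark 4.3.** Suppose $b,\sigma$ are bounded and the equilibrium is known exactly. For independent centered variables and $1\le r\le2$, the inequality of [2] reads $\mathbb E|\sum\xi_j|^r\le2\sum\mathbb E|\xi_j|^r$. With Theorem 3.3, it shows that the average of $M$ realized costs has mean absolute error $O(M^{-\min\{\theta,1/2\}})$ for every $0<\theta<\theta_*$.

**Remark 4.4.** These are worst-case statements, and a particular game may have more moments. The extremal coefficients $D_i$ switch infinitely often, whereas the experiments in [19] keep the coefficients constant in time. Theorem 4.2(b) does not apply to methods that choose their paths, such as importance sampling or splitting.

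## 5. Conclusion

Bounded data and strictly convex costs make the mean-field LQ Stackelberg game well posed in $L^2$, but they allow power-law tails at equilibrium. The number $\theta_*$ determines both the heaviest possible tail and the best rate exponent that independent sampling can guarantee over finite families. It is explicit for a leader and a follower, and for equal gains it decays doubly exponentially with the number of levels. When $\theta_*<1/2$, an $M^{-1/2}$ error bound for a deep Stackelberg solver must therefore rest on further assumptions or on a different way of sampling.

## Appendix A. The Proofs of the Preliminary Results

**Proof of Lemma 2.1.** The operator $I+SG$ is invertible because $I+S^{1/2}GS^{1/2}$ is. Rescaling $S$ and $G$ reciprocally, we may assume $s=g=\tan\varphi$ with $0<\varphi<\pi/2$.

The operator $\Pi$ is the projection onto $\{(y,Gy)\}$ along $\{(-Sz,z)\}$. Rotate $H\times H$ by setting

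$$y'=y\cos\tfrac\varphi2+z\sin\tfrac\varphi2,\qquad z'=-y\sin\tfrac\varphi2+z\cos\tfrac\varphi2 .$$

By the spectral theorem, $|z'|\le\tan(\varphi/2)|y'|$ on the first subspace, and $|y'|\le\tan(\varphi/2)|z'|$ on the second. Vectors $\zeta,\zeta'$ from the two subspaces therefore satisfy $|\langle\zeta,\zeta'\rangle|\le|\zeta||\zeta'|\sin\varphi$. Hence $|\zeta+\zeta'|\ge|\zeta|\cos\varphi$, and $\|\Pi\|\le1/\cos\varphi=\kappa$. Finally, $(I+SG)^{-1}$ is the upper left block of $\Pi$. ∎

**Proof of Lemma 2.2.** For $k=0$ the claims follow from $\mathbf T_1(U)=U\Delta$.

Let $k\ge1$ and consider the equation $\mathbf T_{k+1}(U)(\mathbf x,\boldsymbol\xi)=(\mathbf f,\mathbf f')$. Put $x_1=\iota^*\mathbf x$ and $\mathbf p=U(\iota G_{k+1}x_1+\mathbf G_k\boldsymbol\xi)$. By (2.4), the equation is equivalent to

$$
\begin{aligned}
\mathbf T_k(U)\mathbf x&=\mathbf f-\iota S_{k+1}\iota^*\mathbf p,\\
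\mathbf T_k(U^{-1})^*\mathbf p&=\iota G_{k+1}x_1+\mathbf G_kU^{-1}\mathbf f',\\
U\boldsymbol\xi&=\mathbf f'-\mathbf S_k\mathbf p .
\end{aligned}\tag{A.1}
$$

Given the right side, $G_{k+1}x_1$ determines $\mathbf p$, and then $\mathbf x$ and $\boldsymbol\xi$. This proves the claim about the kernel.

Eliminating $\mathbf p$ reduces (A.1) to $\Delta x_1=h$, where $h$ is a bounded linear function of $(\mathbf f,\mathbf f')$. For $\mathbf f'=0$ we have $h=\iota^*\mathbf T_k(U)^{-1}\mathbf f$, which takes every value in $H$. This gives the equivalence and the formula for $F_{k+1}$.

For $U=I$, the operator $F_+S_{k+1}F_-^*$ is nonnegative. Lemma 2.1 and induction give the last assertion. ∎

**Proof of Proposition 2.3.** Linear mean-field SDEs and BSDEs with bounded random coefficients have unique square-integrable solutions, bounded linearly by their data [18, Theorems 3.1 and 3.2].

Identify a state with $(X(\cdot),X(T))$ in $\mathcal H=L^2_{\mathbb F}(0,T;\mathbb R^n)\times L^2_{\mathcal F_T}(\mathbb R^n)$. Then

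$$X=f+\sum_i\mathcal L_iu_i,\qquad J_i=\langle\mathcal G_iX,X\rangle+\langle\mathcal R_iu_i,u_i\rangle .$$

Here $f$ is the uncontrolled state, all operators are bounded, $\mathcal G_i\ge0$ and $\mathcal R_i\ge\delta I$.

For $h=(h(\cdot),h_T)\in\mathcal H$, let $(Y,Z)$ solve

$$dY=-\big[A^\top Y+C^\top Z+\mathbb E(\bar A^\top Y+\bar C^\top Z)+h\big]dt+Z\,dW,\qquad Y(T)=h_T.$$

Itô's formula gives

$$
\begin{aligned}
\mathcal L_i^*h&=B_i^\top Y+D_i^\top Z,\\
\langle h,f\rangle&=\langle Y(0),x\rangle+\mathbb E\int_0^T[\langle Y,b\rangle+\langle Z,\sigma\rangle]\,dt.
\end{aligned}\tag{A.2}
$$

Form $\boldsymbol{\mathcal G}_k$ and $\mathbf T_k(I)$ from $\mathcal G_i$ and $\mathcal S_i=\mathcal L_i\mathcal R_i^{-1}\mathcal L_i^*$. By (A.2), system (2.6) is equivalent to

$$\mathbf T_L(I)\mathbf X=\iota f,\qquad \mathbf v_i=-\mathcal R_i^{-1}\mathcal L_i^*\boldsymbol{\mathcal G}_L\mathbf X.\tag{A.3}$$

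Lemma 2.2 now gives existence, uniqueness and (2.7) for $p=2$.

We show by induction on the number of levels, for every $f\in\mathcal H$, that (A.3) describes the equilibrium. If the first $k\ge0$ players respond optimally, player $k+1$ faces

$$X=\Phi(f+\mathcal L_{k+1}u_{k+1}),\qquad \Phi=F_k(I).$$

This player's cost is uniformly convex. Its unique minimizer is characterized by

$$u_{k+1}=-\mathcal R_{k+1}^{-1}\mathcal L_{k+1}^*p_1,\qquad p_1=\Phi^*\mathcal G_{k+1}X .$$

For $k=0$ this is (A.3). For $k\ge1$ it is (A.1) with $U=I$, right side $(\iota f,0)$ and $p_1=\iota^*\mathbf p$. Since

$$\boldsymbol{\mathcal G}_{k+1}(\mathbf x,\boldsymbol\xi)=(\mathbf p,\boldsymbol{\mathcal G}_k\mathbf x),$$

the block form (2.4) and the induction hypothesis give $u_i=\iota^*\mathsf P_i\mathbf v_i$ for all $i\le k+1$.

At the top level,

$$\langle\mathcal G_LX,X\rangle=\langle p_1,f+\mathcal L_Lu_L\rangle=\langle p_1,f\rangle-\langle\mathcal R_Lu_L,u_L\rangle .$$

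Thus $V=\langle p_1,f\rangle$ with $p_1=\iota^*\boldsymbol{\mathcal G}_L\mathbf X$, and (A.2) gives (2.8). ∎

## Appendix B. The Proofs of Lemma 3.2 and Theorems 3.3 and 3.4

**Proof of Lemma 3.2.** Let $\mathcal K_G$ and $\mathcal K_S$ be the sets of Gram matrices $(\langle\zeta_j,\zeta_k\rangle)_{j,k}$ of elements of the two cones, over all $H$.

Membership in either cone depends only on the Gram matrix. Indeed, we can compress the admissible operators to the span of the components of $\zeta$, transport them by an isometry, and extend them by zero. Direct sums show that $\mathcal K_G$ and $\mathcal K_S$ are convex cones. They are closed, because every Gram matrix is realized in $\mathbb R^{2N}$, where the admissible families form a compact set.

Put $c=(1+\theta)/(1-\theta)$. We claim that $\theta$ is singular if and only if

$$
\Gamma_G\le\Gamma_S\le c^2\Gamma_G\quad\text{for some nonzero }(\Gamma_G,\Gamma_S)\in\mathcal K_G\times\mathcal K_S.\tag{B.1}
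$$

Given $\zeta$ and $O$, let $\zeta_\pm=\frac12(I\pm O)\zeta$, with Gram matrices $\Gamma_\pm$. The vector $U\zeta$ is a positive multiple of $c\zeta_++\zeta_-$. So a singular configuration gives (B.1) with

$$\Gamma_G=\Gamma_++\Gamma_-,\qquad \Gamma_S=c^2\Gamma_++\Gamma_-.$$

Conversely, (B.1) allows us to solve these two equations with $\Gamma_\pm\ge0$. Realize $\Gamma_\pm$ in the two summands of $\mathbb R^{2N}\oplus\mathbb R^{2N}$ and take $O=I\oplus(-I)$. This proves the claim.

(a) Condition (B.1) persists when $\theta$ increases. Normalizing the sum of the traces shows that it is closed in $\theta\in[0,1)$. By Lemma 2.2, the number $0$ is not singular.

If $G_{k+1}=S_{k+1}=0$ and $k\ge1$, then $\mathbf T_{k+1}(U)=\mathbf T_k(U)\oplus\mathbf T_k(U)$. Singular numbers thus remain singular when a level is added.

It remains to find a singular number for $L=1$. On $\mathbb R^2$, let $O$ exchange $e_1$ and $e_2$, and take $G_1=\gamma_1e_1e_1^\top$ and $S_1=\gamma_1e_2e_2^\top$. With $\tau=\theta/\sqrt{1-\theta^2}$,

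$$
\begin{gathered}
\mathbf T_1(U^{\pm1})=\begin{pmatrix}\sqrt{1+\tau^2}&\pm\tau\\ \pm(1+\gamma_1^2)\tau&\sqrt{1+\tau^2}\end{pmatrix},\\
\det\mathbf T_1(U^{\pm1})=1-\gamma_1^2\tau^2 .
\end{gathered}\tag{B.2}
$$

The determinant vanishes at $\tau=1/\gamma_1$.

(b) Take $\theta=1-2/p<\theta_*$, so that $c=p-1$. Since (B.1) fails, the compact convex set

$$\big\{(\Gamma_S-\Gamma_G,\ c^2\Gamma_G-\Gamma_S):\ \Gamma_G\in\mathcal K_G,\ \Gamma_S\in\mathcal K_S,\ \operatorname{tr}(\Gamma_G+\Gamma_S)=1\big\}$$

misses the closed convex cone of pairs of nonnegative matrices. Strict separation and rescaling give $\alpha,\beta\ge0$ with

$$\operatorname{tr}\big[\beta(\Gamma_S-\Gamma_G)+\alpha(c^2\Gamma_G-\Gamma_S)\big]\le-\operatorname{tr}(\Gamma_G+\Gamma_S)$$

on $\mathcal K_G\times\mathcal K_S$. Taking $\Gamma_G=0$ gives (3.1), and taking $\Gamma_S=0$ gives (3.2). ∎

**Proof of Theorem 3.3.** Put $c=p-1$ and $\zeta=(\mathbf X,\mathbf Y)$, and take $\alpha,\beta$ from Lemma 3.2.

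*Step 1: Freezing the mean-field terms.* Let $\mathbf w_i=-R_i^{-1}(B_i^\top\mathbf Y+D_i^\top\mathbf Z)$. Then $\mathbf v_i=\mathbf w_i-R_i^{-1}\mathbb E[\bar R_i]\mathbb E\mathbf v_i$. Collect $b$, $\sigma$ and all terms containing expectations into $\phi=(\phi_1,\phi_2,\phi_3)$. System (2.6) becomes

$$
\begin{aligned}
d\mathbf X&=\Big[A\mathbf X+\sum_iB_i\mathsf P_i\mathbf w_i+\phi_1\Big]dt+\Big[C\mathbf X+\sum_iD_i\mathsf P_i\mathbf w_i+\phi_2\Big]dW,\\
d\mathbf Y&=-\big[A^\top\mathbf Y+C^\top\mathbf Z+\mathbf Q\mathbf X+\phi_3\big]dt+\mathbf Z\,dW .
\end{aligned}\tag{B.3}
$$

Define nonnegative random variables by

$$\Psi^2=\int_0^T|\phi|^2dt,\qquad \Psi_*^2=\sup_{t\le T}\mathbb E[\Psi^2\mid\mathcal F_t].$$

The expectations in $\phi$ are deterministic functions, and Proposition 2.3 bounds them in $L^2(0,T)$. Doob's inequality in $L^{p/2}$ therefore gives

$$\|\Psi\|_p\le\|\Psi_*\|_p\le K\big(|x|+\|b\|_{2,p}+\|\sigma\|_{2,p}\big).\tag{B.4}$$

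*Step 2: The terminal inequality holds at all times, up to an error.* Let $\Lambda=\lambda I-A-A^\top-C^\top C$. The first inequality in (2.3) reads

$$2\langle y,(B_i+C^\top D_i)v\rangle-\langle\Lambda y,y\rangle+|D_iv|^2\le\gamma_i\langle R_iv,v\rangle .$$

Hence $\Lambda\ge0$, and the range of $B_i+C^\top D_i$ lies in that of $\Lambda$. Using the pseudoinverse, define

$$\hat B_i=(\Lambda^{1/2})^\dagger(B_i+C^\top D_i),\qquad E_i=\begin{pmatrix}\hat B_i\\ D_i\end{pmatrix},\qquad \hat S_i=E_iR_i^{-1}E_i^\top .$$

Maximizing over $y$ gives $E_i^\top E_i\le\gamma_iR_i$. So $(\hat S_i)$ is admissible on $\mathbb R^{2n}$. Put

$$\mathbf a=\sum_iE_i\mathsf P_i\mathbf w_i,\qquad \mathbf a'=(\Lambda^{1/2}\mathbf Y,\ \mathbf Z-C\mathbf Y),$$

both regarded as elements of $(\mathbb R^{2n})^N$. Since $E_i^\top\mathbf a'=B_i^\top\mathbf Y+D_i^\top\mathbf Z$, we have $\mathbf a=-\hat{\mathbf S}\mathbf a'$. By (3.1),

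$$|(\mathbf a,\mathbf a')|_\beta\le|(\mathbf a,\mathbf a')|_\alpha\quad\text{almost everywhere}.\tag{B.5}$$

Fix $t$ and let $H_t=L^2_{\mathcal F_t}(\mathbb R^n)\times L^2_{\mathbb F}(t,T;\mathbb R^{2n})$. For $h=(y,w^1,w^2)\in H_t$, let $\xi^h$ solve

$$d\xi=(A\xi+\Lambda^{1/2}w^1-C^\top w^2)\,dr+(C\xi+w^2)\,dW,\qquad \xi(t)=y .$$

The drift of $|\xi|^2$ equals

$$\lambda|\xi|^2+|w^1|^2+|w^2|^2-|\Lambda^{1/2}\xi-w^1|^2 .$$

Thus $\mathbb E|\xi^h(r)|^2\le e^{\lambda T}|h|_{H_t}^2$. By the second inequality in (2.3), the formula

$$\langle\hat G_ih,h'\rangle=\mathbb E\Big[\langle G_i\xi^h(T),\xi^{h'}(T)\rangle+\int_t^T\langle Q_i\xi^h,\xi^{h'}\rangle\,dr\Big]$$

defines an admissible family on $H_t$.

For $\Xi\in\mathcal F_t$, put $\hat{\mathbf x}=1_\Xi(\mathbf X(t),\mathbf a)$ and $\hat{\mathbf y}=1_\Xi(\mathbf Y(t),\mathbf a')$ in $H_t^N$. The difference $1_\Xi\mathbf X-\xi^{\hat{\mathbf x}}$ starts at zero and solves a linear SDE with sources $1_\Xi\phi_1$ and $1_\Xi\phi_2$. Therefore

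$$\mathbb E\sup_{t\le r\le T}\big|1_\Xi\mathbf X(r)-\xi^{\hat{\mathbf x}}(r)\big|^2\le K\,\mathbb E[1_\Xi\Psi^2].$$

For $\mathbf h\in H_t^N$, Itô's formula for $\langle1_\Xi\mathbf Y,\xi^{\mathbf h}\rangle$ gives

$$\langle\hat{\mathbf y},\mathbf h\rangle=\mathbb E\,1_\Xi\Big[\langle\mathbf G\mathbf X(T),\xi^{\mathbf h}(T)\rangle+\int_t^T\langle\mathbf Q\mathbf X+\phi_3,\xi^{\mathbf h}\rangle\,dr\Big].$$

It follows that $|\hat{\mathbf y}-\hat{\mathbf G}\hat{\mathbf x}|^2\le K\,\mathbb E[1_\Xi\Psi^2]$. Apply (3.2) to $(\hat{\mathbf x},\hat{\mathbf G}\hat{\mathbf x})$ and use Young's inequality. For $\hat\zeta=(\hat{\mathbf x},\hat{\mathbf y})$ we obtain

$$c^2|\hat\zeta|_\alpha^2+\tfrac12|\hat\zeta|^2\le|\hat\zeta|_\beta^2+K\,\mathbb E[1_\Xi\Psi^2].$$

Each squared seminorm is the sum of a term at time $t$ and an integral over $[t,T]$. By (B.5) and $c\ge1$, the integrals can be dropped. Since $\Xi$ is arbitrary,

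$$c^2|\zeta(t)|_\alpha^2+\tfrac12|\zeta(t)|^2\le|\zeta(t)|_\beta^2+K\,\mathbb E[\Psi^2\mid\mathcal F_t].$$

Use $|\zeta|_\alpha^2\le\|\alpha\||\zeta|^2$ and the continuity of paths. There is then $c'>c$ such that, almost surely,

$$c'|\zeta(t)|_\alpha\le|\zeta(t)|_\beta+K\Psi_*\qquad\text{for all }t\in[0,T].\tag{B.6}$$

*Step 3: The estimate on short intervals.* The matrices $S_i=D_iR_i^{-1}D_i^\top$ are admissible, so $\eta=(-\mathbf S\mathbf Z,\mathbf Z)$ lies in $\mathcal C_S(\mathbb R^n)$. By (B.3),

$$d\zeta=\mathbf d\,dt+(\eta+\mathbf e)\,dW,$$

where $|\mathbf d|\le K(|\zeta|+|\eta|+|\phi|)$ and $|\mathbf e|\le K(|\zeta|+|\phi|)$.

Suppose $\zeta(t_0)\in L^p$, and let $0<h\le1$. Let $\rho$ be the minimum of $t_0+h$, $T$, and the first time $t\ge t_0$ at which $|\zeta(t)-\zeta(t_0)|+\int_{t_0}^t|\eta|^2dr$ reaches a level $k$. Put

$$
\begin{gathered}
\mathcal M(t)=\int_{t_0}^t\eta\,dW,\qquad
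\mathcal N=\Big\|\sup_{[t_0,\rho]}|\zeta|\Big\|_p+\Big\|\Big(\int_{t_0}^\rho|\eta|^2dt\Big)^{1/2}\Big\|_p<\infty,\\
\mathcal E=\|\zeta(t_0)\|_p+\|\Psi_*\|_p+\sqrt h\,\mathcal N .
\end{gathered}
$$

The Burkholder–Davis–Gundy (BDG) inequality gives $\|\sup_{[t_0,\rho]}|\zeta-\mathcal M|\|_p\le K\mathcal E$.

Use (B.6) at time $\rho$. Then apply Lemma 2.4 to the stopped integrands $\alpha^{1/2}\eta$ and $\beta^{1/2}\eta$, as (3.1) permits. This gives

$$c'\big\||\mathcal M(\rho)|_\alpha\big\|_p\le\big\||\mathcal M(\rho)|_\beta\big\|_p+K\mathcal E\le c\,\big\||\mathcal M(\rho)|_\alpha\big\|_p+K\mathcal E .$$

Since $c'>c$, we get $\||\mathcal M(\rho)|_\alpha\|_p\le K\mathcal E$. By (3.1), $|\eta|\le|\eta|_\alpha$. The BDG and Doob inequalities now give $\mathcal N\le K\mathcal E$, with $K$ independent of $h,k,t_0$.

Choose $h$ with $K\sqrt h\le1/2$, absorb $\mathcal N$, and let $k\to\infty$. The initial value $\zeta(0)$ is deterministic and is bounded by Proposition 2.3. Iterating over finitely many intervals and using (B.4) bounds $\mathbf X,\mathbf Y,\mathbf Z$. The formula in Step 1 then bounds $\mathbf v_i$. ∎

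**Proof of Theorem 3.4.** Let $k$ be the least integer with $\theta_*(\gamma_1,\dots,\gamma_k)=\theta_*$. It suffices to construct the game with $k$ levels. Indeed, we can add players $i>k$ with $B_i=D_i=0$ and $G_i=\gamma_iI$. They choose $u_i=0$ and leave the state unchanged. We may thus assume $k=L$.

Take a singular configuration $(H,O,G_i^\circ,S_i^\circ)$ at $\theta_*$, with $H=\mathbb R^n$ and $n\le4N$. Let $\mathbf x\ne0$ lie in the kernel of $\mathbf T_L(U)$, and put $x_1=\iota^*\mathbf x$. By minimality of $k$, both $\mathbf T_{L-1}(U^{\pm1})$ are invertible. Lemma 2.2 gives $G_L^\circ x_1\ne0$.

Write $p=p_*$, $c=p-1$, $\zeta^\circ=(\mathbf x,\mathbf G^\circ\mathbf x)$ and

$$z(a,a')=\tfrac a2(I+O)\zeta^\circ+\tfrac{a'}2(I-O)\zeta^\circ .$$

Both cones are invariant under scalar multiplication and under $O$, which conjugates the admissible families. Therefore

$$z(a,a')\in\mathcal C_G\ \text{ if }|a|=|a'|,\qquad z(a,a')\in\mathcal C_S\ \text{ if }|a|=c|a'|.\tag{B.7}$$

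Put $j_0=1-2N$. For $j\ge j_0$ we construct $z_j,z_j^\dagger\in H^{2N}$, $q_j\in(0,1)$ and $b_j\in H$ such that

$$
\begin{gathered}
z_j+(\iota b_j,0)=q_jz_{j+1}+(1-q_j)z_j^\dagger,\\
z_j^\dagger\in\mathcal C_G,\qquad z_{j+1}-z_j^\dagger\in\mathcal C_S ,
\end{gathered}\tag{B.8}
$$

and such that the first $N$ components of $z_{j_0}$ vanish.

*Step 1: The staircase.* For $j\ge1$, put $b_j=0$ and

$$
\begin{gathered}
q_j=\frac j{j+p},\qquad r_j=c\Big(\frac12+\frac jp\Big),\\
z_j=z\Big((-1)^j\frac c2,\ j+\frac c2\Big),\qquad z_j^\dagger=r_j\,z\big((-1)^j,1\big).
\end{gathered}
$$

The identity in (B.8) follows by substitution, using $p=c+1$. It also gives

$$z_{j+1}-z_j^\dagger=\frac{j+p}{p}\,z\big((-1)^{j+1}c,1\big).$$

So (B.7) gives both inclusions.

*Step 2: Reaching the staircase from zero.* Let $\mathsf P=\sum_i\mathsf P_i$. We first show that $\mathsf P$ is invertible and that no eigenvector of $\mathsf P^2$ has first coordinate zero. This is clear for $L=1$. At the next level the matrix is

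$$\mathsf P'=\begin{pmatrix}e_1e_1^\top&\mathsf P\\ \mathsf P&0\end{pmatrix},$$

which is again invertible. Suppose $\mathsf P'^2(y,y')=\mu(y,y')$ and $y_1=0$. Then

$$\mathsf P^2y'=\mu y',\qquad (\mathsf P^2-\mu)y+e_1(\mathsf Py')_1=0 .$$

The vector $\mathsf Py'$ lies in $\ker(\mathsf P^2-\mu)$. Pairing the second equation with it gives $(\mathsf Py')_1=0$. The induction hypothesis gives $y'=0$, and then $y=0$.

Let $\epsilon=\min_i\gamma_i$ and $\mathsf K=(I+\epsilon^2\mathsf P^2)^{-1}$. The symmetric matrix $\mathsf K$ has no eigenvector orthogonal to $e_1$. Hence $e_1,\mathsf Ke_1,\dots,\mathsf K^{N-1}e_1$ span $\mathbb R^N$.

Define linear maps on $H^{2N}$ by

$$
\Pi_j(\mathbf x,\mathbf y)=\begin{cases}(\mathbf x,0),&j\text{ odd},\\ (\mathbf x',\epsilon\mathsf P\mathbf x')\ \text{ with }\ \mathbf x'=\mathsf K(\mathbf x+\epsilon\mathsf P\mathbf y),&j\text{ even}.\end{cases}
$$

Then $\Pi_j\zeta\in\mathcal C_G$ and $\zeta-\Pi_j\zeta\in\mathcal C_S$ for all $\zeta$. The admissible families are $G_i=S_i=0$ for odd $j$, and $G_i=S_i=\epsilon I$ for even $j$.

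For $j=0,-1,\dots,j_0$, set $q_j=q$ and

$$z_j^\dagger=\Pi_jz_{j+1},\qquad z_j=qz_{j+1}+(1-q)z_j^\dagger-(\iota b_j,0),$$

with $b_j=0$ for even $j$. Then (B.8) holds. The first half of $z_{j_0}$ is an affine function of the remaining $N$ vectors $b_j$, and its linear part is continuous in $q$. At $q=0$ this linear part is

$$(b_j)\longmapsto-\sum_{l=0}^{N-1}\mathsf K^l\iota\,b_{j_0+2l},$$

which maps onto $H^N$. It remains onto for small $q>0$. Fix such a $q$, and choose the $b_j$ so that the first half of $z_{j_0}$ vanishes.

*Step 3: The game.* Choose times $T/2=t_{j_0}<t_{j_0+1}<\cdots$ increasing to $T$. Choose events $\Xi_j$ of probability $q_j$ that depend only on $W(t_{j+1})-W(t_j)$. Let $\nu$ be the first index $j$ for which $\Xi_j$ fails. As $j\to\infty$,

$$\mathbb P(\nu\ge j)=q^{2N}\prod_{l=1}^{j-1}\frac l{l+p}\sim q^{2N}\,\Gamma(1+p)\,j^{-p}.\tag{B.9}$$

Let $\chi=\operatorname{sgn}W(T/2)$. For $t\le T/2$, define $\zeta=(\mathbf X,\mathbf Y)$ by $\zeta(t)=\mathbb E[\chi\mid\mathcal F_t]\,z_{j_0}$. For $t\in[t_j,t_{j+1}]$, on the event $\{\nu\ge j\}$, put

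$$\zeta(t)=\chi\Big[z_j+\frac{t-t_j}{t_{j+1}-t_j}(\iota b_j,0)+\big(\mathbb P(\Xi_j\mid\mathcal F_t)-q_j\big)(z_{j+1}-z_j^\dagger)\Big].$$

By (B.8), the value at $t_{j+1}$ is $\chi z_{j+1}$ on $\Xi_j$, and $\chi z_j^\dagger$ otherwise. Keep $\zeta$ constant after $t_{\nu+1}$.

Let $(G_i^{(j)})$ and $(S_i^{(j)})$ be the admissible families used for (B.8). Set $G_i=G_i^{(\nu)}$. Put $D_i=0$ and $b=0$ before $T/2$, and on $[t_j,t_{j+1})$ put

$$D_i(t)=(S_i^{(j)})^{1/2},\qquad b(t)=\frac{\chi\,1_{\{\nu\ge j\}}\,b_j}{t_{j+1}-t_j}.$$

Take the other data as in the statement. Only finitely many $b_j$ are nonzero, so $b$ is bounded. The values of $G_i$ lie in $\{0,\epsilon I,G_i^\circ,OG_i^\circ O\}$, and similarly for $D_i^2$. Condition (H3) holds with $\lambda=0$.

By construction and martingale representation,

$$
\begin{gathered}
d\mathbf Y=\mathbf Z\,dW,\qquad d\mathbf X=\iota b\,dt-\sum_i\mathsf P_iD_i^2\mathbf Z\,dW,\\
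\mathbf X(0)=0,\qquad \mathbf Y(T)=\mathbf G\mathbf X(T).
\end{gathered}
$$

The variable $\sup_t|\zeta(t)|$ is at most a constant times $1+|\nu|$. It lies in $L^2$ by (B.9), because $p>2$. Hence $\mathbf Z$ is square integrable as well.

Put $\mathbf v_i=-D_i\mathbf Z$. The processes $\mathbf X$ and $\mathbf v_i$ vanish before $T/2$. After $T/2$, each is $\chi$ times a process independent of $\chi$. Thus $\mathbb E\mathbf X=0$ and $\mathbb E\mathbf v_i=0$, and (2.6) holds. By Proposition 2.3, we have constructed the equilibrium.

On $\{\nu\ge1\}$,

$$|X(T)|=r_\nu|x_1|,\qquad \langle G_LX(T),X(T)\rangle=r_\nu^2\langle G_L^\circ x_1,x_1\rangle .\tag{B.10}$$

Both constants are positive, and $r_j$ is an increasing affine function of $j$. The tail asymptotics follow from (B.9). ∎

## Appendix C. The Proofs of Theorems 3.5 and 3.7

Throughout, $\tau=\theta/\sqrt{1-\theta^2}$. If $S_{k+1}=\gamma_{k+1}zz^\top$ and $G_{k+1}=\gamma_{k+1}yy^\top$ for unit vectors $y,z$, then (2.5) gives

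$$\det\Delta=1+\gamma_{k+1}^2\langle y,F_+z\rangle\langle y,F_-z\rangle.\tag{C.1}$$

**Proof of Theorem 3.5.** Put $\kappa=\sqrt{1+\gamma_1^2}$ and suppose $\kappa\theta<1$, which is equivalent to $\gamma_1\tau<1$. Take any admissible configuration. Let $\Phi=(I+S_1G_1)^{-1}$, and let $\Pi$ be as in Lemma 2.1. We have

$$\sqrt{1-\theta^2}\;\mathbf T_1(U^{\pm1})=I+S_1G_1\pm\theta(O+S_1OG_1).$$

The operator $[\Phi(O+S_1OG_1)]^j\Phi$ is the upper left block of $(\Pi O)^j\Pi$, so its norm is at most $\kappa^{j+1}$. Hence $\mathbf T_1(U^{\pm1})$ is invertible, with inverse

$$F_\pm=\sqrt{1-\theta^2}\sum_{j\ge0}(\mp\theta)^j\big[\Phi(O+S_1OG_1)\big]^j\Phi .$$

Together with (B.2), this proves $\theta_*(\gamma_1)=1/\kappa$.

Only the odd terms remain in $F_--F_+$. Therefore

$$\|F_--F_+\|\le\frac{2\kappa^2\theta\sqrt{1-\theta^2}}{1-\kappa^2\theta^2}=\frac{2\kappa^2\tau}{1-\gamma_1^2\tau^2}.\tag{C.2}$$

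Now let $\tau<\tau_*$. Then $\gamma_1\tau<1$, and (3.3) and (C.2) give $\gamma_2\|F_--F_+\|<2$. Suppose that $\Delta y=0$ at the second level. Put

$$y'=G_2y,\qquad z=F_-^*y',\qquad z'=S_2z,$$

so that $y=-F_+z'$. Since $G_2^2\le\gamma_2G_2$ and $S_2^2\le\gamma_2S_2$,

$$|y'|^2+|z'|^2\le\gamma_2\big(\langle y',y\rangle+\langle z',z\rangle\big)=\gamma_2\langle y',(F_--F_+)z'\rangle .$$

This forces $y'=z'=0$, and hence $y=0$. By Lemma 2.2, $\theta$ is not singular.

At $\tau=\tau_*$, use the two-dimensional configuration (B.2), with $S_2=\gamma_2e_1e_1^\top$ and $G_2=\gamma_2e_2e_2^\top$. Then

$$\langle e_2,F_\pm e_1\rangle=\mp\frac{\kappa^2\tau_*}{1-\gamma_1^2\tau_*^2}=\mp\frac1{\gamma_2}.$$

By (C.1), $\det\Delta=0$. This proves the formula. Since $\tau_*<1/\gamma_1$, the proof of Theorem 3.4 applies to this configuration and gives $n=2$. ∎

**Proof of Theorem 3.7.** *Lower bound.* Let $\bar\gamma=\max\{1,\gamma\}$ and $\theta\le(2\bar\gamma)^{-5\cdot2^L}$. Put

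$$a_k=(2\bar\gamma)^{2^k},\qquad \bar\mu_k=\frac{a_k}{2\bar\gamma},\qquad \varepsilon_0=2\theta,\qquad \varepsilon_{k+1}=a_k^5\varepsilon_k .$$

Then $\varepsilon_k\le1\le\bar\mu_k$ for $k\le L$. For any admissible configuration, we prove by induction that $\mathbf T_k(U^{\pm1})$ is invertible and

$$\|F_k(I)\|\le\bar\mu_k,\qquad \|F_k(U^{\pm1})-F_k(I)\|\le\varepsilon_k .$$

For $k=0$ this follows from $\|U^{\pm1}-I\|\le2\theta$.

For the inductive step, let $\Delta_0$ be the operator (2.5) for $U=I$. Lemma 2.1 gives $\|\Delta_0^{-1}\|\le a_k$, and so $\|F_{k+1}(I)\|\le a_k\bar\mu_k=\bar\mu_{k+1}$. Moreover,

$$\|\Delta-\Delta_0\|\le3\bar\gamma^2\bar\mu_k\varepsilon_k\le\tfrac34a_k^2\varepsilon_k\le\frac1{2a_k},$$

because $a_k^5\varepsilon_k\le1$ and $a_k\ge2$. Thus $\Delta$ is invertible and $\|\Delta^{-1}\|\le2a_k$. It follows that

$$
\begin{aligned}
\|F_{k+1}(U)-F_{k+1}(I)\|&\le2a_k\varepsilon_k+6a_k^2\bar\gamma^2\bar\mu_k^2\varepsilon_k\\
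&=\big(2a_k+\tfrac32a_k^4\big)\varepsilon_k\le\varepsilon_{k+1}.
\end{aligned}
$$

The same argument applies to $U^{-1}$. Hence $\theta$ is not singular.

*Upper bound.* We construct $k$-level configurations in dimension $2^k$ for which $\mu_k=\|F_k(I)\|$ is large. Start with $H=\mathbb R$ and $\mu_0=1$.

Given a configuration, take the direct sum of two copies. The operator $\Phi=F_k(I)\oplus F_k(I)$ maps some plane $E$ onto a plane $E'$ and multiplies all lengths in $E$ by $\mu_k$. Put $\kappa_k=\sqrt{1+\gamma^2\mu_k^2}$ and $\psi=\arctan\kappa_k$. Choose an orthonormal basis $y,y^\perp$ of $E'$ and a unit vector $z\in E$ with

$$\Phi z=\mu_k(y\cos\psi+y^\perp\sin\psi).$$

Take $S_{k+1}=\gamma zz^\top$ and $G_{k+1}=\gamma yy^\top$. Then $\Delta$ preserves $E'$, where it has the matrix

$$\begin{pmatrix}1+(\kappa_k^2-1)\cos^2\psi&0\\ (\kappa_k^2-1)\cos\psi\sin\psi&1\end{pmatrix}.$$

The second row of the inverse is $\big(-\tfrac12(\kappa_k-\kappa_k^{-1}),\,1\big)$, of length $\frac12(\kappa_k+\kappa_k^{-1})$. Since $F_{k+1}(I)=\Delta^{-1}\Phi$,

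$$\mu_{k+1}\ge\tfrac12(\kappa_k+\kappa_k^{-1})\,\mu_k .$$

The factor is at least $\frac12(\kappa_0+\kappa_0^{-1})>1$, so $\mu_k\to\infty$. Also $\gamma\mu_{k+1}/2\ge(\gamma\mu_k/2)^2$. Hence there is $k_0$, depending only on $\gamma$, with $\gamma\mu_k\ge2^{2^{k-k_0}}$ for all $k\ge k_0$.

Finally, take two copies of the $(L-1)$-level configuration, and let $O=I\oplus(-I)$. Then $U$ commutes with all lower-level operators, and

$$F_\pm=U^{\mp1}\big(F_{L-1}(I)\oplus F_{L-1}(I)\big).$$

Choose unit vectors with $\langle y_0,F_{L-1}(I)z_0\rangle=\mu_{L-1}$. For $y=(y_0,-y_0)/\sqrt2$ and $z=(z_0,z_0)/\sqrt2$, we have $\langle y,F_\pm z\rangle=\mp\tau\mu_{L-1}$. By (C.1), the value $\tau=1/(\gamma\mu_{L-1})$ gives a singular configuration. Therefore

$$\theta_*\le(1+\gamma^2\mu_{L-1}^2)^{-1/2}.$$

This proves the bound for $L>k_0$. Since $\theta_*<1$, decreasing $c_\gamma$ covers the remaining values of $L$. ∎

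## Appendix D. The Proofs of Proposition 4.1 and Theorem 4.2

**Proof of Proposition 4.1.** Mark the second game by primes. The process $\mathbf X'$ solves the unprimed forward equation with controls $\mathbf v_i'$ and the additional sources

$$
\begin{aligned}
\mathbf b&=(A'-A)\mathbf X'+(\bar A'-\bar A)\mathbb E\mathbf X'+\sum_i(B_i'-B_i)\mathsf P_i\mathbf v_i'+\iota(b'-b),\\
\boldsymbol\sigma&=(C'-C)\mathbf X'+(\bar C'-\bar C)\mathbb E\mathbf X'+\sum_i(D_i'-D_i)\mathsf P_i\mathbf v_i'+\iota(\sigma'-\sigma).
\end{aligned}
$$

The duality (A.2), formula (2.8) and the stationarity condition in (2.6) give

$$V=\langle\boldsymbol{\mathcal G}_L\mathbf X,\mathbf X'\rangle+\sum_i\langle\mathcal R_i\mathbf v_i,\mathsf P_i\mathbf v_i'\rangle-\mathbb E\int_0^T\big[\langle\mathbf Y,\mathbf b\rangle+\langle\mathbf Z,\boldsymbol\sigma\rangle\big]dt .$$

Exchange the two games and subtract. The operators $\boldsymbol{\mathcal G}_L$ and $\mathsf P_i\otimes\mathcal R_i$ are self-adjoint, so the first two terms contribute

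$$\langle(\boldsymbol{\mathcal G}_L-\boldsymbol{\mathcal G}_L')\mathbf X,\mathbf X'\rangle+\sum_i\langle(\mathcal R_i-\mathcal R_i')\mathbf v_i,\mathsf P_i\mathbf v_i'\rangle .$$

Every term of $V-V'$ thus contains a difference of data. This difference is bounded and vanishes outside an event $\Xi$ of probability $d$. The means of the solutions are deterministic and bounded in $L^2(0,T)$. Consequently $|V-V'|\le K\,\mathbb E[1_\Xi\Theta^2]$, where

$$
\begin{aligned}
\Theta^2={}&1+\sup_t\big(|\mathbf X|^2+|\mathbf X'|^2+|\mathbf Y|^2+|\mathbf Y'|^2\big)\\
&+\int_0^T\Big(|\mathbf Z|^2+|\mathbf Z'|^2+\sum_i\big(|\mathbf v_i|^2+|\mathbf v_i'|^2\big)\Big)dt .
\end{aligned}
$$

For $p=2/(1-\theta)<p_*$, Theorem 3.3 bounds $\|\Theta\|_p$ uniformly over the class. Hölder's inequality gives $\mathbb E[1_\Xi\Theta^2]\le\|\Theta\|_p^2\,d^{\,\theta}$. ∎

**Proof of Theorem 4.2.** (a) Let the solver return the value of the first game in $\mathfrak F$ that agrees with all observations. Such a game exists, because the true one agrees. Let $d$ be the disagreement between the selected game and the true one. A union bound gives

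$$\mathbb P(d>r)\le|\mathfrak F|e^{-Mr}.$$

Hence $\mathbb Ed\le(1+\log|\mathfrak F|)/M$. Proposition 4.1 and Jensen's inequality give the result.

(b) We use Le Cam's two-point method; see [16]. Take the game of Theorem 3.4, with value $V$, and put $p=p_*$. For $j\ge1$, form another game by replacing $G_L$ with $G_L1_{\{\nu<j\}}$, and call its value $V_j$. Together, these games form a bounded class.

The responses of the lower players do not depend on $G_L$. The top leader may use the original equilibrium control in the modified game. By (B.9) and (B.10),

$$V-V_j\ge\mathbb E\big[1_{\{\nu\ge j\}}\langle G_LX(T),X(T)\rangle\big]\ge c_3j^{2-p}$$

for some $c_3>0$. This also holds if inactive top players were added, since then $G_L=\gamma_LI$.

Let $j\ge1$ be the least index with $\mathbb P(\nu\ge j)\le1/(2M)$. By (B.9), $j\le c_4M^{1/p}$. Run the solver on the original game and on the $j$-th game, with the same Brownian paths and the same internal randomness.

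With probability at least $1/2$, none of the $M$ paths has $\nu\ge j$. The two observations, and hence the two outputs, then coincide. The sum of the two expected errors is therefore at least $(V-V_j)/2$. One of them is at least

$$\tfrac14c_3j^{2-p}\ge c_0M^{-(1-2/p)}=c_0M^{-\theta_*}.$$

This proves (b). ∎
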